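# Optimal sample complexity and natural gradient for quantum Boltzmann machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum Boltzmann machine is trained by minimizing the relative entropy between a target state and a parameterized thermal state. We determine how many copies of the target this requires. For every family of Hamiltonians with $J$ parameters and operator norm at most $R$, we prove that $O(JR/\varepsilon)$ copies of a target in the family suffice to reach relative entropy $\varepsilon$, and that some families require this many. The bound has no logarithmic factors and does not depend on the dimension, on locality, or on the conditioning of the information matrices. It also extends to targets outside the family. The main tool is a joint measurement of noncommuting observables whose error in each direction is governed by the variance in that direction. For bounded, block-encoded terms and given a thermal-state sampler, natural gradient descent attains the optimal number of copies in polynomial time. With acceleration it converges globally in $O(R^{2/3}\log^2(R/\varepsilon))$ iterations. Black-box lower bounds show that this exponent is optimal and that gradient information alone cannot achieve this iteration count.

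## I. Introduction

### A. Background

Quantum Boltzmann machines model a target state by the thermal state of a tunable Hamiltonian [2]. Patel and Wilde [1] derived formulas for the Fisher–Bures and Kubo–Mori information matrices of such states and used them to propose a natural gradient algorithm. They left open its convergence and its sample complexity. They also asked what Fisher information implies about the finite number of copies needed for learning.

The difficulty is that the loss can be almost flat in some directions. Coopmans and Benedetti [3] proved that stochastic gradient descent matches the target's expectation values at a cost polynomial in the inverse error; see also [4]. Their faster rate assumes strong convexity. Strong convexity holds for local Hamiltonians at fixed temperature [5], even uniformly in the volume [6], but its constant is exponentially small in the inverse temperature $\beta$. Learning the parameters themselves requires exponentially many copies in $\beta$ [7]. Bluhm *et al.* [8] avoided this cost by learning the state instead. They reach trace distance $\eta$ for local Hamiltonians on $N$ qubits with $\widetilde O(\mathrm{poly}(N)\beta^2/\eta^4)$ copies.

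### B. Main result

Let $G_1,\dots,G_J$ be Hermitian operators on a finite-dimensional space, and set

$$
G(\theta):=\sum_{j=1}^J\theta_jG_j,\qquad \rho(\theta):=\frac{e^{-G(\theta)}}{Z(\theta)},\qquad Z(\theta):=\operatorname{Tr}e^{-G(\theta)}. \tag{1}
$$

The parameters range over a compact set $\mathcal P$ on which $\|G(\theta)\|\le R$, where $R\ge1$. Given copies of a state $\omega$, the task is to output $\hat\theta\in\mathcal P$ that nearly minimizes $D(\omega\|\rho(\theta))$.

When $\omega$ belongs to the family, we prove that the worst-case number of copies needed to reach loss $\varepsilon$ is

$$
\Theta(JR/\varepsilon). \tag{2}
$$

The upper bound holds for every family (Theorem 5). The lower bound holds for small $\varepsilon$ once $R$ exceeds a constant multiple of $\ln J$ (Theorem 6). If the best achievable loss is at most $\ell$, then $O(JR(\varepsilon+\ell)/\varepsilon^2)$ copies suffice to come within $\varepsilon$ of it.

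The two matrices of [1] suggest this answer. Near the target, the loss is the quadratic form $\frac12I^{\mathrm{KM}}$, while the Cramér–Rao inequality bounds the covariance of an unbiased estimator by $(nI^{\mathrm{FB}})^{-1}$. This predicts a loss of $\operatorname{Tr}[I^{\mathrm{KM}}(I^{\mathrm{FB}})^{-1}]/2n$, which is $J/2n$ for commuting terms and at most $J(1+R)/2n$ in general. We show that the latter rate is attained, up to a constant, at finite $n$ and however singular the matrices are.

### C. Applications

#### 1. Natural gradient descent for quantum Boltzmann machine learning

Call the family *normalized* if $\|G_j\|\le1$ for all $j$ and $\mathcal P$ is a convex subset of the Euclidean ball of radius $R/\sqrt J$. The standard example is $|\theta_j|\le\beta$, for which $R=\beta J$.

For normalized families, we attain (2) in polynomial time by natural gradient descent (Theorem 8). As in [1, 3], we assume that $\rho(\theta)$ can be prepared on request. The basic method takes $O(R\log(R/\varepsilon))$ iterations from any starting point, and its accelerated form takes $O(R^{2/3}\log^2(R/\varepsilon))$. Deterministic black-box methods that use only gradients need $\Omega(\min\{J,R^{2/3}\varepsilon^{-1/3}\})$ iterations (Theorem 9). This answers the convergence and sample-complexity questions of [1] for generative modeling.

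#### 2. Learning thermal states from copies

By Pinsker's inequality, (2) implies that a thermal state can be learned to trace distance $\eta$ from $O(JR/\eta^2)$ copies. Compared with [8], this improves $\beta^2/\eta^4$ to $\beta/\eta^2$ and removes the locality assumption, at the price of collective measurements. For bounded-degree Hamiltonians at fixed temperature, methods based on strong convexity can have a better dependence on $J$. Our bound is strongest at low temperature or for nonlocal terms.

### D. Paper organization

Section II reviews the information matrices, and Section III relates the loss to fluctuations at finite distance. Section IV constructs the joint measurements. Section V establishes (2), Section VI treats natural gradient, and Section VII concludes. The main text explains the ideas, and the appendices contain the proofs.

## II. Review of thermal states and their information matrices

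We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The letters $c$ and $C$ denote positive universal constants. For a state $\sigma$, define its mean vector and covariance matrix by

$$
\mu(\sigma)_j:=\operatorname{Tr}[\sigma G_j],\qquad v^T\Sigma(\sigma)v:=\operatorname{Var}_\sigma(G(v)).
$$

With $H$ the von Neumann entropy, the loss for target $\sigma$ is

$$
\mathcal L_\sigma(\theta):=D(\sigma\|\rho(\theta))=\mu(\sigma)\cdot\theta+\ln Z(\theta)-H(\sigma). \tag{3}
$$

Its gradient is $\mu(\sigma)-\mu(\rho(\theta))$ and its Hessian is $I^{\mathrm{KM}}(\theta)$. Let $\mathcal L^*_\sigma:=\min_{\mathcal P}\mathcal L_\sigma$, and call $\mathcal E_\sigma:=\mathcal L_\sigma-\mathcal L_\sigma^*$ the excess loss.

Let $G(\theta)=\sum_kE_k|k\rangle\langle k|$, let $\lambda_k$ be the corresponding eigenvalues of $\rho(\theta)$, and let $\tilde V:=G(v)-\langle G(v)\rangle_{\rho(\theta)}$. In this basis, Theorems 1 and 2 of [1] say that

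$$
\sum_{k,l}\lambda_l\,|\langle k|\tilde V|l\rangle|^2\,u(E_k-E_l)^a,\qquad u(x):=\frac{\tanh(x/2)}{x/2}, \tag{4}
$$

equals $v^TI^{\mathrm{KM}}v$ for $a=1$ and $v^TI^{\mathrm{FB}}v$ for $a=2$. For $a=0$ it is the variance. Since $1\le1/u(x)\le1+|x|/2$, on $\mathcal P$ we have

$$
I^{\mathrm{FB}}\le I^{\mathrm{KM}}\le(1+R)I^{\mathrm{FB}},\qquad \Sigma(\rho(\theta))\le(1+R)I^{\mathrm{KM}}. \tag{5}
$$

For normalized families, put $|v|_G:=2\sqrt J\,|v|$. This norm dominates the spectral width $\lambda_{\max}(G(v))-\lambda_{\min}(G(v))$, and $\mathcal P$ has diameter at most $4R$ in it.

## III. Relative entropy and fluctuations at finite distance

The Kubo–Mori matrix describes relative entropy infinitesimally. The following inequality extends that description to finite steps.

**Lemma 1.** *If $G(v)$ has spectral width at most $r>0$, then*

$$
\frac{v^TI^{\mathrm{KM}}(\theta)v}{2+r}\le D(\rho(\theta)\|\rho(\theta+v))\le\frac{e^r-r-1}{r^2}\,v^TI^{\mathrm{KM}}(\theta)v. \tag{6}
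$$

Inequalities of this type are due to Bach [9], and Li and Cevher [10] state the quantum version. The argument in their preprint identifies derivatives of $\ln Z$ with ordinary cumulants, which requires commutativity. We therefore give a proof from Stahl's theorem [11], without claiming novelty for the statement.

The next inequality says that two Hamiltonians that both fit a state well differ by an observable of small variance.

**Lemma 2.** *For every state $\sigma$ and all $\theta,\theta'\in\mathcal P$,*

$$
\operatorname{Var}_\sigma(G(\theta-\theta'))\le12R\,[\mathcal L_\sigma(\theta)+\mathcal L_\sigma(\theta')]. \tag{7}
$$

Classical counterparts appear in [12]. Our proof uses the Nussbaum–Szkoła distributions [13] and truncates $\ln\sigma$ to remove any dependence on the dimension. See Appendix A for both proofs.

## IV. Quantum algorithms for estimating noncommuting observables

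By (3), an error $\xi$ in $\mu(\omega)$ changes the loss difference between $\theta$ and $\theta'$ by $\xi\cdot(\theta-\theta')$. To benefit from (7), we need $\xi\cdot v$ to be small for all directions $v$ of small variance at once. Measuring each $G_j$ separately does not achieve this, because it discards the correlations that make the variance small.

### A. Joint measurement with a prescribed pointer

Fix a positive definite $J\times J$ matrix $S$. Prepare a pointer in $L^2(\mathbb R^J)$ in the real, centered Gaussian state with position covariance $S/4n$. Couple it to $n$ copies for unit time through the Hamiltonian

$$
\frac1n\sum_{i=1}^n\sum_{j=1}^JP_j\otimes G_j^{(i)},\qquad P_j=-i\partial_j. \tag{8}
$$

Then measure its position and call the outcome $\hat\mu$.

Such measurements go back to Arthurs and Kelly [14]. Related schemes have been used to approach the Holevo bound asymptotically [15] and for dimension-independent shadow tomography [16]. We need the following finite-sample guarantee, which is uniform over directions.

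**Theorem 3.** *Let $\sigma$ be any state and let $p\ge\max\{J,\operatorname{Tr}[S^{-1}\Sigma(\sigma)]\}/n$. Then*

$$
\mathbb E\,\sup_{v\ne0}\frac{|v\cdot(\hat\mu-\mu(\sigma))|}{\sqrt{p\,v^T(S+\Sigma(\sigma))v}+p\,\|G(v)\|}\le4. \tag{9}
$$

Because (8) is linear in the momentum, the pointer density obeys an exact continuity equation. Each purified copy leaves its initial state with probability at most $p$, and this bounds the current in that equation. No central limit approximation is needed. See Appendix B.

### B. Joint measurement with unknown covariance

For bounded terms, a suitable $S$ can be learned from the copies at the same cost.

**Theorem 4.** *Suppose that the $G_j$ have norm at most one and are given by block-encodings. Let $0<p\le1/J$ and $M:=\Sigma(\sigma)+pJ\,I$. From $O((J/p)\ln(2/\delta))$ copies of $\sigma$, one can compute $S$ and $\hat\mu$ such that, with probability at least $1-\delta$,*

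$$
M\le S\le CM,\qquad (v\cdot(\hat\mu-\mu(\sigma)))^2\le p\,v^TMv\quad\text{for all }v. \tag{10}
$$

*The numbers of gates and block-encoding queries are polynomial in $J$, $1/p$, and $\ln(2/\delta)$.*

The algorithm encodes $\Sigma(\sigma)$ in a state of dimension $J+1$ and estimates that state by the method of [17]. It then applies Theorem 3. See Appendix C.

## V. Sample complexity of quantum Boltzmann machine learning

### A. Achievability for every thermal family

**Theorem 5.** *Let $\mathcal P$ be compact, with $\|G(\theta)\|\le R$ on $\mathcal P$ and $R\ge1$. Given $0<\varepsilon\le1$ and $\ell\ge0$, there is a procedure that uses*

$$
O\!\left(\frac{JR}{\varepsilon}\Big(1+\frac\ell\varepsilon\Big)\right) \tag{11}
$$

*copies of any state $\omega$ with $\mathcal L^*_\omega\le\ell$ and outputs $\hat\theta\in\mathcal P$ with $\mathcal E_\omega(\hat\theta)\le\varepsilon$, with probability at least $2/3$.*

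The procedure never learns $\Sigma(\omega)$. It maintains the set of states consistent with the measurements so far, and takes $S$ to be the mixture of their covariance matrices with the largest determinant. As in the Kiefer–Wolfowitz theorem [18], this ensures $\operatorname{Tr}[S^{-1}\Sigma(\sigma)]\le J$ for every consistent $\sigma$. Lemma 2 ensures that $S$ is small in the directions that still matter. One application of Theorem 3 then halves the uncertainty in the loss. See Appendix D.

Theorem 5 also controls the parameters when they are identifiable. Suppose that the family is normalized, $\omega=\rho(\theta^*)$, and $I^{\mathrm{KM}}(\theta^*)\ge\alpha I$. If $\varepsilon\le\alpha/12J$, then Lemma 1 forces $v=\hat\theta-\theta^*$ to satisfy $|v|_G\le1$, and hence $v^TI^{\mathrm{KM}}(\theta^*)v\le3\varepsilon$. Only the information matrix at the true parameter enters.

### B. Fundamental limitation

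**Theorem 6.** *Let $J\ge2$, $R\ge C\ln J$, and $0<\varepsilon\le c$. There are operators with $\|G_j\|\le1$ and a finite set of parameters with $\|G(\theta)\|\le R$ such that the following holds. Any procedure that, for each $\theta$ in the set, outputs $\hat\theta\in\mathbb R^J$ with $D(\rho(\theta)\|\rho(\hat\theta))\le\varepsilon$ with probability at least $2/3$ needs $\Omega(JR/\varepsilon)$ copies of $\rho(\theta)$. If also $\varepsilon\le cR/J$, the parameters satisfy $|\theta_j|\le R/J$.*

The bound allows arbitrary collective measurements. In the hard family, rotating the ground state by an angle $\alpha$ costs relative entropy of order $R\alpha^2$, while its statistical distinguishability is only of order $\alpha^2$. Thus $I^{\mathrm{KM}}/I^{\mathrm{FB}}$ is of order $R$ in about half of the directions. See Appendix E.

## VI. Natural gradient for quantum Boltzmann machine learning

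Throughout this section the family is normalized. We minimize $f(\theta):=\hat\mu\cdot\theta+\ln Z(\theta)$ for a given vector $\hat\mu$.

### A. Global convergence

Let $\kappa\ge1$, $\zeta\ge0$, and $N_\theta(v):=v^TI^{\mathrm{KM}}(\theta)v+\zeta|v|_G^2$. A *$(\kappa,\zeta)$-estimate* at $\theta$ is a vector $g$ and a symmetric matrix $Q$ such that, for all $v$,

$$
(v\cdot(g-\nabla f(\theta)))^2\le\zeta N_\theta(v),\qquad v^TI^{\mathrm{KM}}(\theta)v\le v^TQv\le\kappa N_\theta(v). \tag{12}
$$

With $\Delta:=4R$, we use the update

$$
\theta_{m+1}=\theta_m+\operatorname*{arg\,min}_{v\in(\mathcal P-\theta_m)/\Delta}\big[g\cdot v+v^TQv\big]. \tag{13}
$$

When the estimates are exact and the constraint is inactive, this is $\theta_m-\frac12(I^{\mathrm{KM}})^{-1}\nabla f$, the Kubo–Mori rule of [1]. By (5), the Fisher–Bures rule is covered by $Q=(1+R)I^{\mathrm{FB}}$ and $\kappa=1+R$.

**Theorem 7.** *Let $f^*=\min_{\mathcal P}f$.*

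*(a) With $(\kappa,\zeta)$-estimates and $t=1/((\kappa+1)(\Delta+2))$, the iterates (13) satisfy*

$$
f(\theta_m)-f^*\le(1-t)^m(f(\theta_0)-f^*)+4\zeta/t.
$$

*(b) Suppose that $f$ is $2$-Lipschitz for $|\cdot|_G$. Let $0<\varepsilon\le1$ and $\Lambda=\ln(e\Delta/\varepsilon)$. An accelerated method reaches $f-f^*\le\varepsilon$ using $O(\kappa\Delta^{2/3}\Lambda^2)$ estimates with $\zeta=c\varepsilon/(\kappa\Delta^2\Lambda^2)$.*

The two methods adapt trust-region Newton methods [19] and accelerated methods for quasi-self-concordant functions [20, 21]. Quasi-self-concordance would require that a bounded step change the Hessian by a bounded factor, and this fails already for one qubit. With Pauli terms $G_1=X$ and $G_2=Z$, the entry $I^{\mathrm{KM}}_{22}$ is $\operatorname{sech}^2\beta$ at $(0,\beta)$ but of order $\beta^{-3}$ at $(1,\beta)$. The proof in Appendix F uses only Lemma 1, which concerns the direction of the step itself.

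### B. Efficient training with the optimal number of copies

**Theorem 8.** *Consider a normalized family with block-encoded terms, where $\mathcal P$ is a ball or a box. Let $0<\varepsilon\le\min\{1,R/J\}$. There is an algorithm that uses $O(JR/\varepsilon)$ copies of an arbitrary state $\omega$ and, with probability at least $2/3$, outputs $\hat\theta\in\mathcal P$ with*

$$
D(\omega\|\rho(\hat\theta))\le\mathcal L^*_\omega+\sqrt{\varepsilon\mathcal L^*_\omega}+\varepsilon. \tag{14}
$$

*It performs $O(R^{2/3}\Lambda^2)$ natural gradient steps and prepares $\widetilde O(JR^{11/3}/\varepsilon)$ thermal states. It uses $\mathrm{poly}(J,R,1/\varepsilon)$ further gates and block-encoding queries.*

The algorithm applies Theorem 4 once to the target to obtain $\hat\mu$. It then runs the accelerated method, applying Theorem 4 to thermal states to obtain (12). See Appendix G.

### C. Fundamental limitations on the number of iterations

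**Theorem 9.** *Let $\mathcal P$ be the ball of radius $R/\sqrt J$, and let the $G_j$ commute and have norm at most one. Consider deterministic algorithms that are given $\mu(\omega)$ and access the family only through queries. The following bounds hold in the worst case.*

*(a) If a query returns $\ln Z(\theta)$ and $\nabla\ln Z(\theta)$ exactly, then excess loss $\varepsilon\le1/64$ requires $\Omega(\min\{J,(R^2/\varepsilon)^{1/3}\})$ queries.*

*(b) If a query returns the joint distribution of the $G_j$ in $\rho(\theta)$, up to an adversarial total variation error $\nu\le1/2$, then excess loss $1/2$ requires $\Omega(\min\{J,(R/\ln(1/\nu))^{2/3}\})$ queries.*

A query of type (b) determines the mean of $G(v)$ to within $\nu|v|_G$ and its variance to within $\nu|v|_G^2$. It therefore supplies a $(2,\nu)$-estimate. So Theorem 7(b) is optimal in this model, up to logarithms, when $R^{2/3}\le J$.

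Part (a) separates natural gradient from gradient methods. For example, at $R=J$ and $\varepsilon=1/J$, the former takes $\widetilde O(J^{2/3})$ iterations and the latter take $\Omega(J)$. Both proofs use resisting oracles [22]; see Appendix H.

## VII. Conclusion and future directions

We have shown that $\Theta(JR/\varepsilon)$ copies of the target are necessary and sufficient for quantum Boltzmann machine learning. For normalized families, natural gradient attains this bound efficiently and with a nearly optimal number of iterations.

Several questions remain. We do not know an efficient version of Theorem 5 for families that are not normalized. We have not shown that the term involving $\ell$ in (11), or the number of thermal-state preparations in Theorem 8, is optimal. Finally, our arguments rely on the form (3) of the loss. They do not cover hidden units or the nonconvex energy loss $\operatorname{Tr}[H\rho(\theta)]$, for which the question of [1] is not settled here.

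## Appendix A: Proofs of Lemmas 1 and 2

Let $\chi(x):=e^{-x}+x-1$. This function is increasing on $[0,\infty)$ and satisfies

$$
x^2\le2\chi(x)\quad(x\le0),\qquad x^2\le(2+x)\chi(x)\quad(x\ge0). \tag{A1}
$$

The second inequality is equivalent to $\tanh(x/2)\le x/2$.

**Lemma 1.** Stahl's theorem [11] states that for Hermitian $A$ and positive semidefinite $B$, there is a positive measure $\pi$ on $[\lambda_{\min}(B),\lambda_{\max}(B)]$ with $\operatorname{Tr}e^{A-tB}=\int e^{-ts}d\pi(s)$. Adding a multiple of the identity extends this to Hermitian $B$.

Consequently, for $\varphi(t):=\ln Z(\theta+tv)$, the quantities $\varphi''(t)$ and $-\varphi'''(t)$ are the variance and third central moment of a random variable with range at most $r$. Hence $|\varphi'''|\le r\varphi''$, and

$$
e^{-rt}\varphi''(0)\le\varphi''(t)\le e^{rt}\varphi''(0)\qquad(t\ge0).
$$

Now $\varphi''(0)=v^TI^{\mathrm{KM}}(\theta)v$ and

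$$
D(\rho(\theta)\|\rho(\theta+v))=\varphi(1)-\varphi(0)-\varphi'(0)=\int_0^1(1-t)\varphi''(t)\,dt.
$$

Integration gives the upper factor in (6) and the lower factor $\chi(r)/r^2\ge1/(2+r)$. ∎

**Lemma 2.** Let $d$ be the dimension and $b:=2R-\ln d$. Write $\sigma=\sum_kp_k|k\rangle\langle k|$ with all $p_k>0$, and define

$$
Y:=\sum_k\min\{\ln p_k,b\}\,|k\rangle\langle k|.
$$

Fix $\theta\in\mathcal P$ and write $\rho(\theta)=\sum_lq_l|e_l\rangle\langle e_l|$. Then $y_l:=b-\ln q_l$ lies in $[0,4R]$. With $x_{kl}:=\ln(p_k/q_l)$, (A1) gives

$$
\begin{aligned}
\|(Y-\ln\rho(\theta))\sigma^{1/2}\|_2^2
&=\sum_{k,l}p_k|\langle k|e_l\rangle|^2\min\{x_{kl},y_l\}^2\\
&\le(2+4R)\sum_{k,l}p_k|\langle k|e_l\rangle|^2\chi(x_{kl})\le6R\,\mathcal L_\sigma(\theta).
\end{aligned}
$$

The last step uses $\sum_{k,l}|\langle k|e_l\rangle|^2q_l\le1$.

The operator $Y$ does not depend on $\theta$. Since $G(\theta-\theta')$ differs from $\ln\rho(\theta')-\ln\rho(\theta)$ by a scalar, the triangle inequality gives (7). ∎

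## Appendix B: Proof of Theorem 3

Purify each copy to $|\sigma\rangle$. Replace $G_j$ in (8) by $\tilde G_j:=G_j-\mu(\sigma)_j$, which translates the outcome to $\hat\mu-\mu(\sigma)$. Let $N(v)$ be the denominator in (9). It is a norm; let $F$ be its dual norm. We must bound the expectation of $F$ at the final pointer position.

Let $\Psi_t(x)$ be the joint wavefunction, with values in the Hilbert space of the purified copies. Put $\bar G_j:=n^{-1}\sum_i\tilde G_j^{(i)}$. The Fourier transform of $\Psi_t$ is a Gaussian times $e^{-it\bar G(P)}|\sigma\rangle^{\otimes n}$, so $\Psi_t$ is a Schwartz function. It satisfies $\partial_t\Psi_t=-\sum_j\bar G_j\partial_j\Psi_t$, and therefore

$$
\partial_t\|\Psi_t(x)\|^2=-\sum_j\partial_j\langle\Psi_t(x)|\bar G_j|\Psi_t(x)\rangle.
$$

The function $F$ is Lipschitz, with $N(\nabla F(x))\le1$ almost everywhere. Integration by parts and permutation symmetry give

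$$
\frac d{dt}\int F(x)\|\Psi_t(x)\|^2dx=\int\langle\Psi_t(x)|\tilde G^{(1)}(\nabla F(x))|\Psi_t(x)\rangle\,dx. \tag{B1}
$$

Let $\Pi$ project the first copy onto $|\sigma\rangle$, and let $\Pi^\perp=I-\Pi$. The momentum is conserved and is centered Gaussian with covariance $nS^{-1}$. Hence, for $0\le t\le1$,

$$
\int\|\Pi^\perp\Psi_t(x)\|^2dx
=\mathbb E_P\big\|\Pi^\perp e^{-it\tilde G(P)/n}|\sigma\rangle\big\|^2
\le\frac{\mathbb E_P[P^T\Sigma(\sigma)P]}{n^2}\le p. \tag{B2}
$$

Fix $v$ with $N(v)\le1$, and set $a=\sqrt{p\,v^T\Sigma(\sigma)v}$ and $b=p\|G(v)\|$, so that $a+b\le1$. The operator $\tilde V=\tilde G^{(1)}(v)$ satisfies $\Pi\tilde V\Pi=0$, $\|\tilde V\Pi\|=a/\sqrt p$, and $\|\tilde V\|\le2b/p$. Thus, for every vector $\psi$,

$$
\langle\psi|\tilde V|\psi\rangle
\le\frac{2a}{\sqrt p}\|\psi\|\,\|\Pi^\perp\psi\|+\frac{2b}p\|\Pi^\perp\psi\|^2
\le\|\psi\|^2+\frac2p\|\Pi^\perp\psi\|^2.
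$$

By (B2), the right side of (B1) is at most $3$.

Finally, $F(x)\le\sqrt{x^TS^{-1}x/p}$, so the initial expectation of $F$ is at most $\sqrt{J/(4np)}\le1/2$. Integrating over $t\in[0,1]$ proves (9). ∎

## Appendix C: Proof of Theorem 4

We use two known results.

1. A channel converts $n$ copies of a state on $\mathbb C^m$ into $n$ copies of one randomly chosen purification in $\mathbb C^m\otimes\mathbb C^m$. It can be implemented to diamond error $\delta$ with $\mathrm{poly}(n,\log m,\log(1/\delta))$ gates. This is due to Tang, Wright, and Zhandry; see [17, Theorem 1.1].
2. Measure each of $n$ copies of a pure state in dimension $d'$ with the uniform POVM, and take the top eigenvector of the average outcome projector. The infidelity is $O(d'/n)$ with probability at least $0.99$ [23, Theorem 5].

**Estimating the covariance.** For use in Appendix G, we allow arbitrary block-encoded contractions $K_j$ in this step. Define a real symmetric matrix $\Sigma_K$ by

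$$
v^T\Sigma_Kv=\langle K(v)^\dagger K(v)\rangle_\sigma-|\langle K(v)\rangle_\sigma|^2,
$$

and let $M=\Sigma_K+pJ\,I$. The theorem concerns the case $K_j=G_j$.

Prepare $J^{-1/2}\sum_j|j\rangle$. Controlled on $j$, apply a block-encoding of $(K_j\otimes I-I\otimes K_j)/2$ to $\sigma\otimes\sigma$, and measure its ancillas. On success keep the index register, and otherwise replace it by an extra basis vector. This prepares a state $\tau$ of dimension $m=J+1$ with

$$
\langle v|\tau|v\rangle=v^T\Sigma_Kv/(2J)\qquad(v\in\mathbb R^J).
$$

Apply results 1 and 2 to $n_0=\lceil CJ/p\rceil\ge CJ^2$ copies of $\tau$. Condition on the purification $\psi$ and the infidelity $\eta$. The estimator is unitarily covariant, so its output is $\sqrt{1-\eta}\,\psi+\sqrt\eta\,w$, with $w$ uniform on the unit sphere of $\psi^\perp$.

View $w$ as an $m\times m$ matrix $W$. It is distributed as a complex Gaussian matrix with its component along $\psi$ removed, divided by the Hilbert–Schmidt norm of the result. With probability at least $0.99$, the numerator has operator norm $O(\sqrt m)$ and the denominator is $\Omega(m)$. Thus $\|W\|^2=O(1/m)$. Since $\eta=O(m^2/n_0)$, for large $C$ we have $\eta\le1/2$ and $\eta\|W\|^2\le p$.

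Let $\hat\tau$ be the marginal of the estimate. The triangle inequality gives

$$
\hat\tau\le2\tau+2pI,\qquad \tau\le4\hat\tau+4pI.
$$

Therefore $v^TSv:=8J\langle v|\hat\tau|v\rangle+9pJ|v|^2$ satisfies $M\le S\le25M$, with probability at least $0.9$.

To amplify, repeat $O(\ln(2/\delta))$ times. Keep an output within $2\ln25$ of a majority of the outputs, in the metric $\|\ln(A^{-1/2}BA^{-1/2})\|$. With probability at least $1-\delta/2$ it is within $3\ln25$ of $M$. Rescaling it gives $M\le S\le CM$.

**Estimating the mean.** Apply Theorem 3 with this $S$ and with $p'=J/n\le p$. Since $\|G(v)\|\le\sqrt J|v|$, the denominator of (9) is $O(\sqrt{p'\,v^TMv})$. By Markov's inequality, $n=O(J/p)$ copies give an error of at most $c\sqrt p$ in the norm defined by $S^{-1}$, with probability at least $0.9$. The same majority selection, now in this known norm, gives (10).

**Implementation of the pointer.** The eigenvalues of $S$ and $S^{-1}$ are polynomially bounded. In the momentum representation, the coupling is an entire function of $P$ whose norm at $P+iy$ is at most $e^{\sum_j|y_j|}$. Shifting the Fourier contour shows that the final state has Gaussian tails outside a polynomial-size box in position, as it does in momentum.

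By Poisson summation, we may therefore replace each momentum coordinate by a grid of polynomial size, at an inverse-polynomial cost in accuracy and probability. In the eigenbasis of $S$, the pointer is a product of one-dimensional Gaussian states. The coupling is Hamiltonian simulation controlled on the grid registers, and the readout is a quantum Fourier transform. Each of these uses polynomially many gates and queries. ∎

## Appendix D: Proof of Theorem 5

Set $\varepsilon_k=2R\,2^{-k}$, and let $T$ be the least integer with $\varepsilon_T\le\varepsilon/2$. We construct continuous functions $e_k\ge0$ on $\mathcal P$, and define

$$
\mathcal W_k:=\Big\{\sigma:\ \mathcal L_\sigma^*\le\ell,\ \ |\mathcal E_\sigma-e_k|\le\tfrac12\mathcal E_\sigma+\varepsilon_k\text{ on }\mathcal P\Big\}.
$$

These sets of states are compact. We maintain the invariant $\omega\in\mathcal W_k$. It holds initially with $e_0=0$, since $\mathcal E_\omega\le4R$. If some $\mathcal W_k$ is empty, the procedure stops with an arbitrary output.

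**The measurement at stage $k<T$.** Choose $\lambda>0$ with $\lambda|\theta-\theta'|^2\le R\varepsilon_k$ on $\mathcal P$. Let $S$ maximize $\ln\det$ over the convex hull of $\{\Sigma(\sigma)+\lambda I:\sigma\in\mathcal W_k\}$. First-order optimality gives $\operatorname{Tr}[S^{-1}(\Sigma(\omega)+\lambda I-S)]\le0$, so

$$
\operatorname{Tr}[S^{-1}\Sigma(\omega)]\le J.
$$

Apply Theorem 3 to $n_k$ fresh copies, with $p=J/n_k$ and

$$
\delta_k=\frac1{30}\Big(\frac\varepsilon{\varepsilon_k}\Big)^{1/4},\qquad
n_k=\Big\lceil\frac{CJR(\varepsilon_k+\ell)}{\delta_k^2\varepsilon_k^2}\Big\rceil .
$$

Put $f(\theta)=\hat\mu\cdot\theta+\ln Z(\theta)$ and $e_{k+1}=f-\min_{\mathcal P}f$.

**The invariant is preserved.** Write $\mathcal E=\mathcal E_\omega$ and $\xi=\hat\mu-\mu(\omega)$. Let $\theta^*$ minimize $\mathcal E$, and let $v=\theta-\theta^*$ for $\theta\in\mathcal P$. Every $\sigma\in\mathcal W_k$ satisfies

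$$
\mathcal E_\sigma\le2e_k+2\varepsilon_k\le3\mathcal E+4\varepsilon_k.
$$

Lemma 2 then gives $v^T\Sigma(\sigma)v\le12R(3\mathcal E(\theta)+8\varepsilon_k+2\ell)$. This bound passes to convex combinations, so

$$
v^T(S+\Sigma(\omega))v\le200R\,(\mathcal E(\theta)+\varepsilon_k+\ell).
$$

By (9) and Markov's inequality, with probability at least $1-\delta_k$ the following holds for all $\theta\in\mathcal P$:

$$
\begin{aligned}
|v\cdot\xi|&\le\frac4{\delta_k}\Big[\sqrt{200pR(\mathcal E(\theta)+\varepsilon_k+\ell)}+2pR\Big]\\
&\le4\sqrt{\frac{200}C}\sqrt{\varepsilon_k\mathcal E(\theta)+\varepsilon_k^2}+\frac{8\varepsilon_k}C
\le\frac{\mathcal E(\theta)}4+\frac{\varepsilon_k}8,
\end{aligned}
$$

provided that $C$ is large. Now $f(\theta)-f(\theta^*)=\mathcal E(\theta)+v\cdot\xi$. The minimum of this expression lies in $[-\varepsilon_k/8,0]$. Hence $|e_{k+1}-\mathcal E|\le\mathcal E/4+\varepsilon_k/4$, and $\omega\in\mathcal W_{k+1}$.

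**Output and cost.** Output a minimizer $\hat\theta$ of $e_T$. The invariant gives $\mathcal E(\hat\theta)\le2\varepsilon_T\le\varepsilon$. Since $\varepsilon_{T-1}>\varepsilon/2$, we have $\sum_k\delta_k<1/3$. The numbers $n_k$ grow geometrically, so their sum is $O(n_{T-1})$, which is (11). ∎

## Appendix E: Proof of Theorem 6

**The family.** Let $m=\lfloor J/2\rfloor$, $\beta=R/J$, and $A=\beta m\in[R/3,R/2]$. Take dimension $d=\lceil e^{A/2}\rceil+2$, which is at least $m+1$. For $1\le j\le m$, set

$$
G_j=-|0\rangle\langle j|-|j\rangle\langle0|,\qquad G_{m+j}=-|0\rangle\langle0|.
$$

If $J$ is odd, the remaining term and its parameter are zero.

Define $\alpha\in(0,\pi/6]$ by $\sin^2\alpha=160\varepsilon/A$, and let $b=A\tan(2\alpha)/(2\sqrt m)$. For $s\in\{\pm1\}^m$, set $\theta^s_j=bs_j$, $\theta^s_{m+j}=\beta$, and $\omega_s=\rho(\theta^s)$. Since $\tan2\alpha\le4\sin\alpha$, we have $b^2\le640\beta\varepsilon$. Thus $b\le\beta$ when $\varepsilon\le\beta/640$.

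Let $u_s=m^{-1/2}\sum_js_j|j\rangle$. The nonzero eigenvalues of $-G(\theta^s)$ are $a$ and $-a\tan^2\alpha$, where $a=A/(1-\tan^2\alpha)\in[A,R]$. Their eigenvectors are

$$
\psi_s=\cos\alpha\,|0\rangle+\sin\alpha\,u_s,\qquad \psi_s^\perp=-\sin\alpha\,|0\rangle+\cos\alpha\,u_s.
$$

The eigenvalues $p_1\ge p_2\ge\cdots$ of $\omega_s$ satisfy $1-p_1\le de^{-A}\le4e^{-A/2}$. For large $A$, this gives $p_1-p_2\ge1/2$ and $H(\omega_s)\le1$.

**A good output determines most signs.** Suppose that $D(\omega_s\|\rho(\hat\theta))\le\varepsilon\le1$. Let $K=-\ln\rho(\hat\theta)$ have eigenvalues $k_1\le k_2\le\cdots$ and lowest eigenvector $\phi$.

The operator $G(\hat\theta)$ has rank at most two and at most one negative eigenvalue. Hence $k_2\ge\ln(d-2)\ge A/2$. Also $k_1\le\operatorname{Tr}[\omega_sK]\le2$, so $k_2-k_1\ge A/4$.

The operator $K'=K+(k_2-k_1)|\phi\rangle\langle\phi|$ has eigenvalues $k_2,k_2,k_3,\dots$. The rearrangement inequality for traces gives $\operatorname{Tr}[\omega_sK']\ge p_1k_2+\sum_{i\ge2}p_ik_i$. Moreover,

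$$
\langle\phi|\omega_s|\phi\rangle\le p_1-(p_1-p_2)(1-|\langle\phi|\psi_s\rangle|^2).
$$

Together with Gibbs' inequality $\sum_ip_ik_i\ge H(\omega_s)$, these bounds imply

$$
D(\omega_s\|\rho(\hat\theta))\ge(p_1-p_2)(k_2-k_1)(1-|\langle\phi|\psi_s\rangle|^2).
$$

Thus $1-|\langle\phi|\psi_s\rangle|^2\le8\varepsilon/A=\sin^2\alpha/20$.

Choose $\hat s$ so that $\psi_{\hat s}$ is closest to $\phi$ in trace distance. By the triangle inequality, $1-|\langle\psi_{\hat s}|\psi_s\rangle|^2\le\sin^2\alpha/5$. If a fraction $h$ of the signs differ, then $\langle\psi_{\hat s}|\psi_s\rangle=1-2h\sin^2\alpha$, so $h\le1/10$. A procedure that succeeds with probability $2/3$ therefore has $\mathbb E\,h\le2/5$.

**Each sign is hard to learn.** With $Z=Z(\theta^s)\ge e^a$,

$$
\sqrt{\omega_s}=Z^{-1/2}\Big[I+(e^{a/2}-1)|\psi_s\rangle\langle\psi_s|-(1-e^{-a\tan^2\alpha/2})|\psi^\perp_s\rangle\langle\psi^\perp_s|\Big].
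$$

The coefficients do not depend on $s$. Those of the two projectors are at most $1$ and $\frac a2e^{-a/2}\tan^2\alpha\le\sin\alpha$ in magnitude.

If $s$ and $s'$ differ in one place, then $|u_s-u_{s'}|=2/\sqrt m$. It follows that

$$
\|\sqrt{\omega_s}-\sqrt{\omega_{s'}}\|_2\le\frac{8\sin\alpha}{\sqrt m},\qquad
\operatorname{Tr}[\sqrt{\omega_s}\sqrt{\omega_{s'}}]\ge1-\frac{32\sin^2\alpha}m.
$$

The last trace is multiplicative under tensor products and is at most the root fidelity. By the Fuchs–van de Graaf inequality, the trace distance between $n$ copies is at most $8\sin\alpha\sqrt{n/m}$.

If this is at most $1/10$, then for uniformly random $s$ each sign is guessed wrongly with probability at least $9/20>2/5$, a contradiction. Hence $n>m/(6400\sin^2\alpha)=\Omega(JR/\varepsilon)$. ∎

## Appendix F: Proof of Theorem 7

**Part (a).** We prove a slightly more general statement. Let $\mathcal K\subseteq\mathcal P$ be compact and convex, with diameter at most $\Delta'$ in $|\cdot|_G$, where $\Delta'\ge1$. Let $F=f+h$ with $h$ convex. At $\theta\in\mathcal K$, let $v$ minimize

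$$
\mathcal M(v):=f(\theta)+g\cdot v+v^TQv+h(\theta+v)
$$

over $(\mathcal K-\theta)/\Delta'$. Write $I(v)=v^TI^{\mathrm{KM}}(\theta)v$.

By (12), the gradient error in any direction $v$ is at most $N_\theta(v)/4+\zeta$. Since $|v|_G\le1$ and $e-2<3/4$, the upper bound of Lemma 1 gives

$$
F(\theta+v)\le\mathcal M(v)+\tfrac54\zeta.
$$

Let $\theta+w$ minimize $F$ on $\mathcal K$, and set $t=1/((\kappa+1)(\Delta'+2))$. The step $tw$ is feasible. Using (12), and then the lower bound of Lemma 1, we get

$$
\begin{aligned}
\mathcal M(tw)&\le f(\theta)+t\nabla f(\theta)\cdot w+(\kappa+\tfrac14)N_\theta(tw)+\zeta+h(\theta+tw)\\
&\le f(\theta)+t\Big[\nabla f(\theta)\cdot w+\frac{I(w)}{\Delta'+2}\Big]+2\zeta+h(\theta+tw)\\
&\le(1-t)F(\theta)+tF(\theta+w)+2\zeta.
\end{aligned}
$$

Each step therefore multiplies the optimality gap by at most $1-t$ and adds at most $4\zeta$. Taking $h=0$ and $\mathcal K=\mathcal P$ proves (a).

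**Part (b): the outer iteration.** We follow the contracting proximal scheme used in [21]. All distances below are in $|\cdot|_G$. Let $\theta^*$ minimize $f$ on $\mathcal P$, and set

$$
\gamma=\tfrac12\Delta^{-2/3},\qquad w_k=(1-\gamma)^k,\qquad a_k=\frac{w_{k+1}}{\gamma^2\Delta}.
$$

Let $T$ be least with $5\Delta w_T\le\varepsilon$, and let $\delta=\Delta w_T/T^2$. Then $4/(5\gamma)\le T=O(\Lambda/\gamma)$ and $\delta\ge\varepsilon/(10T^2)$.

Start from $z_0=\theta_0\in\mathcal P$. At step $k$, set $y_k=(1-\gamma)\theta_k+\gamma z_k$ and find a $\delta$-minimizer $\theta_{k+1}$ of

$$
F_k(\theta)=f(\theta)+\frac{a_k}2|\theta-y_k|_G^2\quad\text{on}\quad\mathcal P_k=(1-\gamma)\theta_k+\gamma\mathcal P.
$$

Define $z_{k+1}\in\mathcal P$ by $\theta_{k+1}=(1-\gamma)\theta_k+\gamma z_{k+1}$. By strong convexity, every $\delta$-minimizer lies within

$$
\sqrt{2\delta/a_k}\le\sqrt2\,\gamma\Delta/T\le1/2 \tag{F1}
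$$

of the exact minimizer $\theta_k^\circ$.

For $u\in\mathcal P_k$ we have $F_k(u)\ge F_k(\theta^\circ_k)+\frac{a_k}2|u-\theta_k^\circ|_G^2$. Since $\mathcal P_k$ has diameter at most $\gamma\Delta$, it follows that

$$
F_k(\theta_{k+1})+\frac{a_k}2|u-\theta_{k+1}|_G^2\le F_k(u)+\delta+\sqrt{2\delta\Delta w_{k+1}}.
$$

Take $u=(1-\gamma)\theta_k+\gamma\theta^*$, use convexity of $f$, and divide by $w_{k+1}$. The potential

$$
U_k:=\frac{f(\theta_k)-f^*}{w_k}+\frac{|z_k-\theta^*|_G^2}{2\Delta}
$$

then satisfies

$$
U_{k+1}+\frac{|z_{k+1}-z_k|_G^2}{2\Delta}\le U_k+\frac{5\Delta}{2T}.
$$

As $U_0\le5\Delta/2$, summation gives

$$
f(\theta_T)-f^*\le5\Delta w_T\le\varepsilon,\qquad\sum_{k<T}|z_{k+1}-z_k|_G^2\le10\Delta^2. \tag{F2}
$$

**Part (b): the inner iteration.** For $s=2,4,8,\dots$, apply the method of part (a) to $F_k$ on $\mathcal P_k\cap\{|\theta-y_k|_G\le s\}$. Start at $y_k$ and run to accuracy $\delta\Delta^{-1/3}$. Accept the output $\theta'$ as $\theta_{k+1}$ if $|\theta'-y_k|_G\le s-1$.

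An accepted point is a $\delta$-minimizer on $\mathcal P_k$. Indeed, for $u\in\mathcal P_k$, the point $\theta'+\Delta^{-1/3}(u-\theta')$ lies in the restricted set, and convexity gives $F_k(\theta')\le F_k(u)+\delta$.

By (F1), acceptance occurs once $s\ge|\theta_k^\circ-y_k|_G+3/2$. The final radius is therefore at most

$$
s_k:=2\gamma|z_{k+1}-z_k|_G+4=O(\Delta^{1/3}).
$$

By part (a), the stated $\zeta$ suffices for the required accuracy, and all radii together cost $O(\kappa s_k\Lambda)$ estimates. Finally, (F2) and the Cauchy–Schwarz inequality give

$$
\sum_ks_k\le2\gamma\Delta\sqrt{10T}+4T=O(\Delta^{2/3}\Lambda).\qquad∎
$$

## Appendix G: Proof of Theorem 8

**The target.** Apply Theorem 4 to $\omega$ with $p=\varepsilon/(96R)\le1/J$ and failure probability $1/6$. This uses $O(JR/\varepsilon)$ copies. Let $\xi=\hat\mu-\mu(\omega)$.

By (10), $|\xi\cdot v|\le|v|_G$. Since $\mathcal L_\omega$ is $1$-Lipschitz for $|\cdot|_G$, the function $f$ is $2$-Lipschitz. Use Theorem 7(b) to find an $\varepsilon/4$-minimizer $\hat\theta$ of $f$.

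Let $\theta^*$ minimize $\mathcal L_\omega$, and put $v=\hat\theta-\theta^*$ and $\mathcal E=\mathcal E_\omega(\hat\theta)$. By (10), Lemma 2, and $J|v|^2\le4R^2$,

$$
\mathcal E\le\frac\varepsilon4+|\xi\cdot v|\le\frac\varepsilon4+\sqrt{12pR(\mathcal E+2\mathcal L^*_\omega)}+2pR.
$$

Using $\sqrt{12pR\,\mathcal E}\le\mathcal E/2+6pR$, we obtain $\mathcal E\le\varepsilon/2+16pR+\sqrt{96pR\,\mathcal L_\omega^*}$. This implies (14).

**The gradient.** At each iterate, apply Theorem 4 to $\rho(\theta)$ with $p=\zeta/(1+R)$, which is at most $1/J$. By (5), subtracting the estimated mean from $\hat\mu$ gives a vector $g$ that satisfies (12).

**The metric.** Define the contractions

$$
K_j:=\int_0^\infty\frac{e^{-t}}{\sqrt{\pi t}}\,e^{-iG(\theta)t}G_je^{iG(\theta)t}\,dt.
$$

They can be block-encoded to inverse-polynomial error by the construction in [1, Section VI B], using this probability density for $t$. The integral multiplies the $(k,l)$ matrix element of $G_j$ by $(1+i(E_k-E_l))^{-1/2}$. Since

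$$
(1+x^2)^{-1/2}\le u(x)\le\sqrt5\,(1+x^2)^{-1/2},
$$

equation (4) gives $\Sigma_K\le I^{\mathrm{KM}}\le\sqrt5\,\Sigma_K$. Apply the covariance estimator of Appendix C to the $K_j$, with the same $p$. Then $Q=\sqrt5\,S$ satisfies (12) with $\kappa=O(1)$.

**The cost.** Choose the failure probabilities of these estimates to sum to $1/6$. Each iteration then uses $\widetilde O(JR/\zeta)=\widetilde O(JR^3/\varepsilon)$ thermal states, and there are $O(R^{2/3}\Lambda^2)$ iterations. Each update is an explicit convex program with a quadratic objective. Solving it to additive error $\zeta$ takes polynomial time and changes only the constants in Theorem 7. ∎

## Appendix H: Proof of Theorem 9

A vertex of the intersection of $[-1,1]^J$ with a subspace of codimension $k$ has at least $J-k$ coordinates equal to $\pm1$. So, for $T\le J/4$, an adversary can successively choose orthogonal vectors $h_1,\dots,h_T\in[-1,1]^J$ with $|h_i|^2\ge J/2$, each orthogonal to up to $T$ previously specified vectors.

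We specify commuting operators by listing their joint eigenvalue vectors. We treat the algorithm's output as its final query.

**Part (a).** Let $T$ be even and $h_{T+1}=0$. The joint eigenvalues are $\pm(h_i-h_{i+1})/2$ for $1\le i\le T$. With $y_i=h_i\cdot\theta$,

$$
Z(\theta)=2\sum_{i=1}^T\cosh\frac{y_i-y_{i+1}}2.
$$

Let $a=4\sqrt\varepsilon\le1/2$ and $\omega=\rho(\theta^*)$, where

$$
\theta^*=2a\sum_i(T+1-i)\,\frac{h_i}{|h_i|^2}.
$$

This point lies in $\mathcal P$ if $128\varepsilon T^3\le R^2$. The vector $\mu(\omega)=-\tanh(a)h_1/(2T)$ depends only on $h_1$, which we fix in advance.

After the $i$th query, choose $h_{i+1}$ orthogonal to all queries so far. Later vectors are also orthogonal to these queries, so the answer depends only on $h_1,\dots,h_{i+1}$.

If there are at most $T/2$ queries, the output has $y_i=0$ for all $i>T/2$. Consider the observable that equals $\mp1$ on the eigenvalue vectors $\pm(h_i-h_{i+1})/2$ with $i>T/2$, and zero elsewhere. Its expectation is $0$ in the output state and $\tanh(a)/2$ in $\omega$. By Pinsker's inequality, the loss is at least $\tanh^2(a)/8>\varepsilon$. Taking $T$ as large as permitted proves (a).

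**Part (b).** Let $q=\lceil1/\nu\rceil+1$. Give the joint eigenvalue $h_i$ multiplicity $q^{T+1-i}$, and give $0$ multiplicity one. Let $\omega$ be the eigenstate for $0$. Then $\mu(\omega)=0$ and

$$
\mathcal L_\omega(\theta)=\ln\Big(1+\sum_{i=1}^Tq^{T+1-i}e^{-h_i\cdot\theta}\Big).
$$

After the $i$th query, choose $h_i$ orthogonal to all queries so far. Return the thermal distribution conditioned on $\{h_1,\dots,h_i\}$. Since $h_k\cdot\theta=0$ for $k\ge i$, the omitted probability is at most $1/(q-1)\le\nu$. The answer is therefore valid.

If there are at most $T$ queries, the output is orthogonal to $h_T$ and has loss at least $\ln3$. On the other hand, the point $(T+2)\ln q\sum_ih_i/|h_i|^2$ has loss at most $\ln(3/2)$. It lies in $\mathcal P$ if $2T(T+2)^2\ln^2q\le R^2$. The excess loss is then at least $\ln2>1/2$. Taking $T$ as large as permitted proves (b). ∎
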